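# Counters suffice, up to a polynomial: Exact agent contexts under invalidation of evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI agent with a bounded context must summarise its evidence, and must revise the summary when an edit invalidates some of it. We consider deterministic context managers that are told whenever one of finitely many claims gains or loses support. After a session of any length, the manager must return the exact value of a fixed function of the supported claims, such as the statuses of designated queries under a rule system.

We prove that if some manager does this in $s$ bits, then another does it in $O(s^5)$ bits by adding and subtracting fixed weights in a finite abelian group. The bound is independent of the numbers of claims and rules. The new context retains nothing about invalidated evidence and can be assembled by several agents in any order. In streaming terms, deterministic algorithms for total functions on streams confined to $\{0,1\}^n$ are polynomially equivalent in space to linear sketches. On the same streams, Kallaugher and Price proved an exponential gap for randomised algorithms with a promise.

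We also treat claims with any number of witnesses. For contexts that depend only on the current witness counts, the optimal budget for $M$ witnesses is $d\log_2M+O(1)$ bits, where $d$ is a minimum rank determined by the rules and queries. An algorithm for $d$ would decide Hilbert's tenth problem over $\mathbb Q$, which recent preprints show to be undecidable.

## 1 Introduction

An agent preparing a software release collects sign-offs from reviewers. Its context is too small to list them, so it keeps a summary. A late commit then voids one sign-off. The agent must remove that sign-off from a summary which may no longer mention it, and must still say correctly whether the release is justified.

Alglave and Cousot [2] give a semantics for both parts of this situation. Their representations forget by merging claims, and they construct the coarsest merge that preserves designated queries. Their witnesses can be invalidated by later events. The two mechanisms are kept apart. Freshness is checked on the trace, and their optimality theorem compares partitions of claims, leaving other encodings and context budgets aside. Indeed, a set of merged claims cannot in general be updated after an invalidation, because it does not record whether another member of the class still has support.

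We ask what should replace merging when evidence can be withdrawn. A summary could be arbitrary text, depend on the order of past events, and be rewritten by an arbitrarily powerful component. We show that, for exact answers, this freedom saves at most a polynomial in space over a fixed bank of counters.

### 1.1 The model in brief

The current evidence is a vector $x\in\{0,1\}^V$, where $V$ is the finite set of claims that can have witnesses. The orchestrator reports each change of a coordinate. A *manager* computes its next context from its present context and that report. It is *exact* for a function $f$ if it can always answer $f(x)$ from the context. It is *additive* if the context is $\sum_i x_i\,g(i)$ for fixed weights $g(i)$ in a finite abelian group.

**Contributions.**

- *Universality of counters.* Every exact deterministic $s$-bit manager can be replaced by an exact additive manager with $O(s^5)$ bits (Theorem 3.1). Earlier reductions of streaming algorithms to linear sketches let multiplicities grow or wrap around [1, 8, 14–17]. Here the manager need only work while every multiplicity is $0$ or $1$.
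- *Consequences for contexts.* Independence from history and from event order costs at most a polynomial (Corollary 3.2). Lower bounds for counters also transfer to all encodings. We obtain rule systems with $n$ witnessable claims that need $\Omega(n^{1/4})$ bits, although every fixed division of these claims into past and future needs only $O(\log n)$ bits (Theorem 3.3).
- *Several witnesses per claim.* For contexts determined by the current witness counts, we find the optimal budget up to an additive constant. We reduce Hilbert's tenth problem over $\mathbb Q$ to computing its leading coefficient (Theorem 5.2).

The results concern the space kept between events. We do not claim that the weights can be found, or the answers decoded, efficiently. For managers that approximate or abstain, we obtain counters only on a large subset of the claims (Corollary 4.6). Changes that are never reported lie outside the model. Appendix A contains the proofs.

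## 2 Evidence and Context Managers

### 2.1 Rules and queries

We use the finite rule systems of [2]. Let $S$ be a finite set of claims closed under negation, and let $R$ be a set of rules $P/c$ with $P\subseteq S$ and $c\in S$. Write $C(B)$ for the least superset of $B$ closed under $R$. Fix queries $Q\subseteq S$, also closed under negation.

Let $V\subseteq S$ be the claims that can have witnesses. We call them *atoms*, put $n=|V|\ge1$, and identify subsets of $V$ with vectors in $\{0,1\}^V$. The *evidence state* $x$ is the set of atoms that have a current witness. The required answer is

$$f(x)=Q\cap C(x). \tag{1}$$

It tells whether each query is justified, refuted, both, or neither. Except in Theorem 3.3 and Section 5, $f$ may be any function defined on all of $\{0,1\}^V$, with any range.

### 2.2 Managers

The notification $+i$ is *legal* when $x_i=0$, and sets $x_i$ to $1$. The notification $-i$ is legal when $x_i=1$, and sets $x_i$ to $0$. An edit that affects several atoms produces several notifications. A *session* is a sequence of legal notifications starting from $x=0$.

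**Definition 2.1 (Manager).** A *manager* consists of a finite set $\Sigma$ of contexts, an initial context, an update map $\delta:\Sigma\times\{+i,-i\mid i\in V\}\to\Sigma$, and an answer map $\mathsf{out}$ on $\Sigma$. It is an *$s$-bit manager*, for an integer $s\ge1$, if $|\Sigma|\le2^s$. It is *exact for $f$* if $\mathsf{out}(\sigma)=f(x)$ whenever a finite session ends with context $\sigma$ and evidence state $x$.

The next proposition explains why we take notifications to be legal and updates to be deterministic.

**Proposition 2.2 (Two variations).**

(a) Suppose that an exact manager must also accept redundant notifications, which leave $x$ unchanged. Then it has at least $2^r$ contexts, where $r$ is the number of atoms on which $f$ depends.

(b) Suppose that the initial context is random, and each next context is sampled from a distribution determined by the present context and the notification. If, on every infinite session, all answers are correct with positive probability, then there is an exact deterministic manager with the same set of contexts.

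*Informally.* Nothing relevant can be compressed unless a notification reports an actual change. Sampling does not help a manager that must stay correct indefinitely.

### 2.3 Additive managers

**Definition 2.3 (Additive manager).** Let $\Gamma$ be a finite abelian group and $g:V\to\Gamma$. An *additive manager* with weights $g$ has contexts $\Gamma$, initial context $0$, and updates $\delta(\sigma,\pm i)=\sigma\pm g(i)$.

Since $\Gamma$ is a product of cyclic groups, the context is a list of modular counters. Merging atoms and keeping a reference count for each class is a special case. In general, one atom may contribute to many counters.

> *Release example.* Number the reviewers $1,\dots,n$, with $n\ge5$. A release is justified by any three sign-offs, or by two from consecutive reviewers. No two reviewers $i,j$ can be merged in the sense of [2]. To see this, choose $l\notin\{i,j\}$ not adjacent to $i$. Then $\{i,l\}$ and $\{i,j,l\}$ would have the same image but different answers. The merged representation therefore takes $n$ bits.
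>
> The weights $g(i)=(1,i,i^2)$, taken modulo $n^3+1$, need $O(\log n)$ bits. The first counter gives the number of sign-offs. When that number is two, the other counters identify the pair, as in [7].

## 3 Universality of Counters

**Theorem 3.1 (Counters suffice).** Let $f$ be a function on $\{0,1\}^V$ that has an exact $s$-bit manager. Then $f$ has an exact additive manager whose group satisfies

$$\log_2|\Gamma|\le s+k^4+48k^3\lambda^2,\qquad k=128s,\quad \lambda=\min\{s+2,\ \log_2(n+1)\}.$$

In particular, $\log_2|\Gamma|=O(s^5)$, with an absolute constant.

*Informally.* If a small exact summary can be maintained at all, then one of polynomially related size can be maintained by one table lookup and one group operation per notification.

**Corollary 3.2 (History and order independence).** If $f$ has an exact $s$-bit manager, it has an exact $O(s^5)$-bit manager with the following properties.

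(a) Its context is a function of the current evidence state.

(b) Suppose that the notifications of a session are distributed among several agents. Each agent can summarise its share in any order, in $O(s^5)$ bits, and the sum of these summaries is the context of the whole session.

*Informally.* After an invalidation, the context is what it would have been had the witness never existed. Concurrent agents need not agree on an order, and the agent that records a withdrawal need not have seen the evidence withdrawn.

Theorem 3.1 also gives lower bounds. A standard method divides the atoms into those supplied in the past and those supplied in the future, and counts the pasts that some future distinguishes. This count can be exponentially misleading, even for the best division.

**Theorem 3.3 (A cost that no fixed division detects).** For every sufficiently large even $n$, there is a rule system of size $O(n^2)$ with $n$ atoms and $Q=\{q,\neg q\}$ whose answer function $f$ has the following properties.

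(a) For every $X\subseteq V$, the sets $B\subseteq X$ induce at most $2n+1$ different functions $H\mapsto f(B\cup H)$ on the subsets of $V\setminus X$.

(b) Every exact manager for $f$ needs $\Omega(n^{1/4})$ bits.

The proof counts additive managers and then applies Theorem 3.1. Counting general managers directly would give only a logarithmic bound, since their update tables have size exponential in $s$.

## 4 What a Manager Confuses

For a function on $\mathbb Z^V$ under unrestricted updates, Theorem 3.1 has a short analogue [16]. If two vectors reach the same context, their difference is a period of the function. Periods form a group, and the sketch is the quotient by that group.

This argument fails on the cube. For the disjunction of three atoms, neither of the changes $(1,-1,1)$ and $(-1,1,0)$ alters the answer at any state where it can be made. Their sum $(0,0,1)$ does. We must find harmless differences whose integer combinations are also harmless.

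### 4.1 Confusable sets

Fix an $s$-bit manager, not necessarily exact. Let $\gamma(\sigma)$ be the set of evidence states reached by sessions that end in context $\sigma$.

**Definition 4.1 (Confusable sets).** Let $T\subseteq V$. A set $Z\subseteq\{0,1\}^T$ is *confusable* if $Z\times\{z\}\subseteq\gamma(\sigma)$ for some context $\sigma$ and some $z\in\{0,1\}^{V\setminus T}$. Write $\mathsf{Max}(T)$ for the family of inclusion-maximal confusable subsets of $\{0,1\}^T$, and put $N(T)=|\mathsf{Max}(T)|$.

Weights $g$ from $T$ to an abelian group are *admissible* if every fibre

$$\Bigl\{a\in\{0,1\}^T\Bigm|\sum_{i\in T}a_i\,g(i)=c\Bigr\}$$

is confusable.

Maximal confusable sets may overlap, because the context may depend on history. For $G\subseteq\{0,1\}^T$, $U\subseteq T$ and $a\in\{0,1\}^U$, define the *slice*

$$G[a]=\{y\in\{0,1\}^{T\setminus U}\mid(a,y)\in G\}.$$

**Lemma 4.2 (Slices).**

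(a) If $Z\subseteq\{0,1\}^T$ is confusable, then for every $z\in\{0,1\}^{V\setminus T}$ there is a context $\sigma$ with $Z\times\{z\}\subseteq\gamma(\sigma)$.

(b) The members of $\mathsf{Max}(T)$ are nonempty, and $1\le N(T)\le2^s$.

(c) For $U\subseteq T$ and $a\in\{0,1\}^U$, every member of $\mathsf{Max}(T\setminus U)$ equals $G[a]$ for some $G\in\mathsf{Max}(T)$. In particular, $N(T\setminus U)\le N(T)$.

**Lemma 4.3 (Combining blocks).** Suppose that the manager is exact for $f$, and that $V$ is partitioned into blocks with admissible weights in finite groups $\Gamma_1,\dots,\Gamma_t$. Then $f$ has an exact additive manager with group $\Gamma_1\times\dots\times\Gamma_t$.

*Informally.* It suffices to find counters separately for each block of atoms. This is the only step of the construction that uses exactness.

### 4.2 Finding the weights

The first result removes the dependence on $n$.

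**Lemma 4.4 (One group for most atoms).** There is a set $T\subseteq V$ with $|V\setminus T|\le2^{s+1}$ that has admissible weights in a group of order at most $2^s$.

The exceptional set may be exponentially larger than the budget, and it may be all of $V$ once $s\ge\log_2n$. The next theorem deals with it and is the main step.

**Theorem 4.5 (A large block with few counters).** Put $k=128s$. For every $s$-bit manager and every $X\subseteq V$ with $|X|\ge k^4$, there is a set $I\subseteq X$ with

$$|I|\ge\frac{|X|}{48k^2}$$

that has admissible weights $u:I\to\{-1,0,1\}^k\subseteq\mathbb Z^k$.

*Informally.* We first discard atoms until most slices of a random maximal confusable set $G$ are again maximal. There are at most $2^s$ maximal sets, so many slices of $G$ are exactly equal. Each equality is a local change of bits that keeps a point inside $G$.

We use these changes in two ways. Some exchange a change of one atom $j\in I$ for a change of $k$ common *hub* atoms, and this defines $u(j)$. Others move a bit between a hub atom and a private buffer, so that the hub atom behaves like an integer register with a range of about $\pm k$. If a set of changes to $I$ has total weight zero, the Steinitz lemma orders them so that no register overflows. At the end, the hub and its buffers are as they began. Hence the whole fibre lies in one slice of $G$.

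Theorem 4.5 also applies to managers that approximate or withhold an answer.

**Corollary 4.6 (Inexact managers).** Suppose that each evidence state has a set of acceptable answers, and that an $s$-bit manager always returns one of them. If $n\ge k^4$, where $k=128s$, there is a set $I$ of at least $n/(48k^2)$ atoms with the following property. For every fixed setting of the other atoms, an acceptable answer can be read from $k$ integer counters on $I$ with weights in $\{-1,0,1\}$.

## 5 Several Witnesses for One Claim

So far the orchestrator has reported when an atom gains its first witness or loses its last. Suppose instead that it reports every new or invalidated witness, naming only the atom. The evidence state is then a vector of counts $x\in\mathbb N^V$. The required answer is $f(\operatorname{supp}x)$, with $f$ as in (1). Write $e_i$ for the unit vector of atom $i$.

**Definition 5.1 (Count abstraction).** A *count abstraction* is a map $\alpha$ from $\mathbb N^V$ to an arbitrary set, for which there are maps $\mathsf{out}$ and $\delta$ satisfying

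$$\mathsf{out}(\alpha(x))=f(\operatorname{supp}x),\qquad \delta(\alpha(x),\pm i)=\alpha(x\pm e_i)\quad\text{whenever }x\pm e_i\in\mathbb N^V.$$

Thus history independence is an assumption in this section.

For $q\in Q$, a *$q$-cut* is an inclusion-minimal set $D\subseteq V$ with $q\notin C(V\setminus D)$. A *cut matrix* has a row for each cut of each query and a column for each atom. Its $(D,i)$ entry is a positive rational if $i\in D$, and is zero otherwise. Let $d=d(R,Q,V)$ be the least rank of a cut matrix.

**Theorem 5.2 (Optimal budget for witness counts).**

(a) On the states with $\sum_ix_i\le M$, every count abstraction takes at least $\binom{M+d}{d}$ values. Some count abstraction consists of $d$ integer counters and takes $O(M^d)$ values there. The optimal budget is therefore $d\log_2M+O(1)$ bits, with constants depending on $(R,Q,V)$.

(b) An algorithm computing $d$ from a finite instance $(R,Q,V)$ would yield an algorithm deciding whether an integer polynomial has a rational zero.

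*Informally.* Each cut needs a positively weighted count of its witnesses, which vanishes exactly when the cut has lost them all. Such counts can be linearly dependent, and $d$ is the least number of counters from which all of them can be recovered.

The preprints [4, 19] prove that the problem in (b) is undecidable. By their result, $d$ is not computable. By comparison, the optimal partition in [2] is computable, and deciding a single merge is coNP-complete.

## 6 Related Work

**Forgetting and context budgets.** The rule semantics, query preservation and invalidation of witnesses come from Alglave and Cousot [2]. Tirmazi et al. [21] identify the cost of one context compaction with one-way communication complexity, and raise the question of repeated compaction. Our managers compact after every notification, in the special case of exact answers. Counting derivations is a standard method for maintaining database views under deletion [13]. The fibres of an additive manager are described by linear congruences, as in Granger's abstract domain [11]. History independence is studied by Naor and Teague [18].

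**Streams and linear sketches.** Ganguly [8] and Li, Nguyen and Woodruff [17] reduce turnstile algorithms to linear sketches when very large intermediate multiplicities are allowed. Ai et al. [1] extend this to nonnegative multiplicities and to boxes of exponential size. Hosseini, Lovett and Yaroslavtsev [14] treat modular updates, and Jiang, Liu and Yu [15] treat integer streams of polynomial length.

The closest work is that of Kallaugher and Price [16]. Their Theorem 12 converts a deterministic algorithm for a total function on $\mathbb Z^n$ into a linear sketch of the same size, using streams that leave the cube. Their Theorem 8 concerns streams confined to $\{0,1\}^n$. It gives a promise problem that has a randomised $O(\log n)$-bit algorithm, while every linear sketch needs $\Omega((n/\log n)^{1/3})$ bits. That algorithm exploits the fact that a legal update reveals the value of its coordinate. Our managers have the same information. Theorem 3.1 shows that a superpolynomial separation on these streams requires randomisation or a problem that is not a total function.

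**Techniques.** The extremal choice of atoms in the proof of Theorem 4.5 resembles the passage to a spread subfamily in work on sunflowers [3]. Eisenbrand and Weismantel [6] use the Steinitz lemma to keep partial sums small in integer programming. The positivity argument in Theorem 5.2(a) is close to the correspondence between nonnegative sparse recovery and faces of polytopes [5]. Part (b) is a reduction to Sturmfels's theorem on rational polytopes [20], through the characterisation of slack matrices in [9, 10].

## 7 Conclusion

When support for claims can be gained and lost, weighted counters take the place of merged claims. For deterministic managers with exact answers, they are optimal up to a polynomial among all encodings. They also remove invalidated evidence completely and combine across agents. With unboundedly many witnesses per claim, the optimal history-independent budget is governed by the least rank of a cut matrix.

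We do not know the best exponent in Theorem 3.1, and have not excluded a linear bound. We also do not know whether Corollary 4.6 extends from a large block to all the atoms with polynomial overhead.

## A Proofs

### A.1 The model and confusable sets

**Proof of Proposition 2.2 on the two variations.**
(a) Let $x$ and $y$ differ at an atom $i$ on which $f$ depends. Choose a setting $z$ of $V\setminus\{i\}$ under which $f$ changes with coordinate $i$. Since redundant notifications are allowed, one sequence sets these other atoms to $z$ from both $x$ and $y$. The resulting answers differ, so $x$ and $y$ cannot share a context.

(b) Call a pair $(\sigma,x)$ *safe* if no pair with a wrong answer is reachable from it by zero or more legal transitions of positive probability. Suppose that no pair is safe. Toggle a uniformly random atom at each step. The pairs then form a finite Markov chain in which a wrong answer is reachable from every state, so one occurs almost surely. By Fubini's theorem, some fixed infinite session produces a wrong answer almost surely, contrary to the hypothesis.

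Thus a safe pair exists. Invalidating its atoms leads to a safe pair $(\sigma,0)$. Start from $\sigma$, and fix one successor of positive probability for each context and notification. This manager is exact. ∎

**Proof of Lemma 4.2 on slices.**
(a) Suppose $Z\times\{z'\}\subseteq\gamma(\sigma')$. Toggle, in a fixed order, the atoms on which $z'$ and $z$ differ. This sequence of notifications is the same, and is legal, at every point of $Z\times\{z'\}$. It takes $\sigma'$ to a single context $\sigma$, and $Z\times\{z\}\subseteq\gamma(\sigma)$.

(b) Every evidence state is reachable, so singletons are confusable. Hence maximal sets exist and are nonempty. By (a) and maximality, each one is the slice of some $\gamma(\sigma)$ at the zero setting of $V\setminus T$. There are at most $2^s$ such slices.

(c) Let $F\in\mathsf{Max}(T\setminus U)$. By (a), the set $\{a\}\times F$ is confusable, so it lies in some $G\in\mathsf{Max}(T)$. The slice $G[a]$ is confusable and contains $F$. It therefore equals $F$. ∎

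**Proof of Lemma 4.3 on combining blocks.**
Give each atom its weight in the factor of its own block, and zero in the other factors. Suppose that $x$ and $y$ have the same total weight. Pass from $x$ to $y$ by replacing one block at a time. At each replacement, the old and new settings of the block lie in one fibre, which is confusable. By Lemma 4.2(a), the two full states lie in a common $\gamma(\sigma)$, so $f$ has the value $\mathsf{out}(\sigma)$ at both. Hence $f(x)=f(y)$, and the total weight determines the answer. ∎

**Proof of Lemma 4.4 on one group for most atoms.**
Start with $T=V$. While some $U\subseteq T$ with $|U|\le2$ has $N(T\setminus U)<N(T)$, remove it from $T$. By Lemma 4.2(b), this happens fewer than $2^s$ times.

For the final $T$, take any $U\subseteq T$ with $|U|\le2$ and any $a\in\{0,1\}^U$. Since $N(T\setminus U)=N(T)$, Lemma 4.2(c) shows that $G\mapsto G[a]$ is a bijection from $\mathsf{Max}(T)$ to $\mathsf{Max}(T\setminus U)$. For $i\in T$, we may therefore define a permutation $\pi_i$ of $\mathsf{Max}(T)$ by

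$$(\pi_iG)[i=1]=G[i=0].$$

For $i\ne j$,

$$(\pi_i\pi_jG)[i=1,j=1]=(\pi_jG)[i=0,j=1]=G[i=0,j=0].$$

The same slice is obtained from $\pi_j\pi_iG$. Slicing is injective, so $\pi_i$ and $\pi_j$ commute.

Choose $G_0\in\mathsf{Max}(T)$ containing $0$. Let $\Gamma$ be the abelian group generated by the $\pi_i$, modulo the stabiliser of $G_0$. Its order is the size of the orbit of $G_0$, which is at most $2^s$. Let $g(i)$ be the class of $\pi_i$.

If $a\in G$ and $a_i=0$, then $a+e_i\in\pi_iG$. By induction, every $a\in\{0,1\}^T$ belongs to $\bigl(\prod_i\pi_i^{a_i}\bigr)G_0$. This set depends only on $\sum_ia_i\,g(i)$, so every fibre is confusable. ∎

### A.2 A large block with few counters

We use one published result and one standard entropy estimate.

**Steinitz lemma [12].** For any norm on $\mathbb R^k$, a finite family of vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $k$.

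**Lemma A.1 (Frozen coordinates).** Colour $\{0,1\}^J$ with at most $2^t$ colours. Call $j\in J$ *frozen at $a$* if every $b$ with the colour of $a$ has $b_j=a_j$. For uniformly random $a$, the expected number of frozen coordinates is at most $t$.

*Proof.* A colour class with $r$ frozen coordinates has probability at most $2^{-r}$. The expected number of frozen coordinates is therefore at most the entropy of the colour, which is at most $t$. ∎

**Proof of Theorem 4.5.** Put $m=|X|$ and $\varepsilon=2s/m=k/(64m)$. Since $m\ge k^4$ and $s\ge1$,

$$p:=\varepsilon(k+1)+\frac{s+1}{k+1}\le\frac1{64}+\frac1{64}=\frac1{32}.$$

*Step 1: Most slices are maximal.* Choose $T\subseteq X$ minimising $\log_2N(T)-\varepsilon|T|$. Comparison with $X$ gives

$$-\varepsilon|T|\le\log_2N(T)-\varepsilon|T|\le s-\varepsilon m=-s,$$

so $|T|\ge m/2$. For $U\subseteq T$, comparison with $T\setminus U$ gives

$$N(T\setminus U)/N(T)\ge2^{-\varepsilon|U|}\ge1-\varepsilon|U|.$$

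Let $G$ be uniformly random in $\mathsf{Max}(T)$. By Lemma 4.2(c), for every fixed $U\subseteq T$ and $a\in\{0,1\}^U$,

$$\Pr\bigl[G[a]\notin\mathsf{Max}(T\setminus U)\bigr]\le\varepsilon|U|. \tag{2}$$

The same bound holds for random $U$ and $a$ that are independent of $G$, when $|U|$ is fixed.

For $J\subseteq T$ and $a,b\in\{0,1\}^J$, write $a\leftrightarrow b$ when $G[a]=G[b]$, and call this a *move* on $J$. If a point of $G$ equals $a$ on $J$, replacing $a$ by $b$ gives another point of $G$, whatever its other coordinates are. The move can also be made in reverse.

Colour $a\in\{0,1\}^J$ by $G[a]$ if this slice belongs to $\mathsf{Max}(T\setminus J)$, and by $\bot$ otherwise. There are at most $2^{s+1}$ colours. Two assignments with the same colour other than $\bot$ are related by a move.

*Step 2: Buffers.* A *cell* consists of one position, its *head*, and an ordered list of $2(k+1)$ *buffers* of $k$ positions each. It has at most $3k^2$ positions. Put $L=\lfloor m/(12k^2)\rfloor$, so that $L\ge k$. Then $k+L$ disjoint cells have at most $6k^2L\le|T|$ positions.

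Choose a uniformly random injection of these positions into $T$, and identify positions with their images. Choose also a uniformly random reference assignment $x\in\{0,1\}^T$. The injection, $x$ and $G$ are mutually independent.

A buffer $B$ in the cell with head $h$ *works* if there are $b^0,b^1\in\{0,1\}^B$ giving the following moves on $\{h\}\cup B$:

$$(0,x_B)\leftrightarrow(1,b^0),\qquad(1,x_B)\leftrightarrow(0,b^1). \tag{3}$$

For $\beta\in\{0,1\}$, let $E_\beta$ be the event that no suitable $b^\beta$ exists. Put $J=\{h\}\cup B$. Given $G$ and the set $J$, the head is uniform in $J$, and $x_J$ is uniform and independent of it. By Lemma A.1, $h$ is frozen at $x_J$ with probability at most $(s+1)/(k+1)$. By (2), $x_J$ has colour $\bot$ with probability at most $\varepsilon(k+1)$. If neither happens, some move from $x_J$ changes $h$. Thus $\Pr[E_{x_h}]\le p$.

The events $E_0$ and $E_1$ do not depend on the fair bit $x_h$, so $\Pr[E_0]+\Pr[E_1]=2\Pr[E_{x_h}]$. A given buffer therefore fails with probability at most $2p$.

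Say that a cell *works* if its first buffer works and at least $k+1$ of its buffers work. By Markov's inequality, the second condition fails with probability at most $4p$. A given cell thus fails with probability at most $6p$. Whether a cell works does not depend on the value of $x$ at any head.

*Step 3: Links to the hub.* Call the first $k$ cells the *hub*. Let $K$ be the set of their heads, and let $K'\subseteq K$ be the heads of the working hub cells. The head $j$ of one of the other $L$ cells is *linked* if its cell works and, for $J=K\cup\{j\}$, there is a move $x_J\leftrightarrow b$ that changes $j$ and changes nothing in $K\setminus K'$.

Fix a cell outside the hub, with head $j$. Let $J'\subseteq J$ be the heads in $J$ whose cells work. Condition on $G$, on the unordered collection of the $k+1$ cells with heads in $J$, and on $x$ outside $J$. This determines $J'$. Condition further on $x_{J\setminus J'}$. All cells have the same shape and were placed uniformly, so $j$ is still uniform in $J$. The assignment $x_{J'}$ is uniform and independent of $j$.

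Give each $a\in\{0,1\}^{J'}$ the colour of $(a,x_{J\setminus J'})$. By Lemma A.1, the probability that $j$ belongs to $J'$ and is frozen at $x_{J'}$ is at most $(s+1)/(k+1)$. Now $j$ is linked whenever it belongs to $J'$, it is not frozen, and the colour of $x_J$ is not $\bot$. Removing the conditioning and using (2), we obtain

$$\Pr[j\text{ is not linked}]\le6p+\frac{s+1}{k+1}+\varepsilon(k+1)=7p\le\frac7{32}.$$

By Markov's inequality, more than $L/2$ of these heads are unlinked with probability at most $7/16$.

Let $U$ consist of all positions of the hub cells, together with the head and first buffer of every other cell. Both $U$ and $x_U$ are independent of $G$, and

$$\varepsilon|U|\le\frac{k}{64m}\bigl(3k^3+L(k+1)\bigr)\le\frac3{64}+\frac1{384}<\frac1{16}.$$

Maximal sets are nonempty, so by (2) the slice $G[x_U]$ is empty with probability less than $1/16$.

We may therefore fix $G$, $x$ and the injection so that $G[x_U]\ne\emptyset$ and the set $I$ of linked heads satisfies $|I|\ge L/2\ge m/(48k^2)$. The rest of the proof is deterministic.

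*Step 4: Weights and registers.* For each $j\in I$, choose a move that links it. Omitting $K\setminus K'$, where both sides agree with $x$, write this move as

$$(j=0,\ c_j^0)\leftrightarrow(j=1,\ c_j^1),\qquad c_j^0,c_j^1\in\{0,1\}^{K'}. \tag{4}$$

Define $u(j)=c_j^0-c_j^1$, padded with zeros to a vector in $\{-1,0,1\}^k$. When (4) changes coordinate $j$ by $\eta\in\{-1,1\}$, it changes the vector of heads in $K'$ by $-\eta\,u(j)$.

For each $i\in K'$, list $k+1$ working buffers of its cell. For an integer $t$ with $|t|\le k+1$, define a setting of these buffers called *level $t$*.

- If $t\ge0$, the first $t$ buffers have their settings $b^1$ from (3).
- If $t<0$, the first $|t|$ buffers have their settings $b^0$.
- In both cases, the remaining buffers agree with $x$.

A single move from (3) then gives

$$(\text{head }1,\ \text{level }t)\leftrightarrow(\text{head }0,\ \text{level }t+1)\qquad(-k-1\le t\le k). \tag{5}$$

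For $t\ge0$, this is the second move of (3) on buffer $t+1$. For $t<0$, it is the first move, reversed, on buffer $|t|$.

We carry the levels as bookkeeping, so it does not matter if different levels have the same bit pattern. Define the *load* of the cell as its head value plus its level. By (5), whenever the load lies in $[-k,k+1]$, we can set the head to either value without changing the load and without leaving $G$.

*Step 5: Every fibre is confusable.* Fix $a\in\{0,1\}^I$. Take a point of $G$ that agrees with $x$ on $U$. For each $j\in I$ with $a_j\ne x_j$, apply (3) to the first buffer of its cell to change $j$. The cells are disjoint, so we obtain a point $y\in G$ that equals $a$ on $I$ and agrees with $x$ on all hub cells. The cell of each $i\in K'$ has level $0$ and load $x_i$.

Let $a'$ be any point in the fibre of $a$. The vectors $(a'_j-a_j)\,u(j)$, for the atoms with $a'_j\ne a_j$, have sum zero and supremum norm at most $1$. Order them by the Steinitz lemma, so that every partial sum $w$ has $\|w\|_\infty\le k$.

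Starting from $y$, we change these atoms in that order. We maintain the following invariant, where $w$ is the partial sum so far:

- the current point belongs to $G$;
- it differs from $y$ only at the processed atoms, the heads in $K'$, and their listed buffers;
- the cell of each $i\in K'$ has load $x_i-w_i$.

Let $j$ be the next atom. Every load lies in $[-k,k+1]$, so (5) lets us set the heads in $K'$ to $c_j^{a_j}$ while preserving the loads. The heads in $K\setminus K'$ still agree with $x$. Move (4) now applies. It changes $j$ from $a_j$ to $a'_j$, and changes the loads by $-(a'_j-a_j)\,u(j)$. The invariant is preserved.

At the end $w=0$, so the cell of each $i\in K'$ has load $x_i$. Use (5) to set its head to $x_i$. Its level is then $0$, so its buffers agree with $x$ again. The resulting point of $G$ equals $a'$ on $I$ and equals $y$ on $T\setminus I$.

The point $y$ was chosen before $a'$. The whole fibre of $a$ is therefore contained in the slice $G[y_{T\setminus I}]$, and so is confusable. ∎

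**Proof of Corollary 4.6 on inexact managers.**
Apply Theorem 4.5 with $X=V$. Fix a setting $z$ of $V\setminus I$. By Lemma 4.2(a), each fibre $Z$ satisfies $Z\times\{z\}\subseteq\gamma(\sigma)$ for some $\sigma$. The answer $\mathsf{out}(\sigma)$ is acceptable at all these states. ∎

### A.3 Universality and its consequences

**Proof of Theorem 3.1 on the sufficiency of counters.**
Take the set given by Lemma 4.4 as the first block. Its group has order at most $2^s$. The number $m_0$ of remaining atoms is at most $\min\{n,2^{s+1}\}$, so $\log_2(m_0+1)\le\lambda$.

While at least $k^4$ atoms remain, remove a further block given by Theorem 4.5. Each removal takes at least a fraction $1/(48k^2)$ of them. If there are $t\ge1$ removals, then $k^4\le m_0\exp(-(t-1)/(48k^2))$. Hence $t\le48k^2\ln m_0\le48k^2\lambda$.

On such a block $I$, two weighted sums differ by at most $|I|$ in each coordinate. Reducing the $k$ counters modulo $|I|+1$ therefore leaves the fibres unchanged. The resulting group has order at most $2^{k\lambda}$.

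Fewer than $k^4$ atoms are left. Make each a block with weight $1\in\mathbb Z/2\mathbb Z$. Its fibres are singletons and hence confusable. Lemma 4.3 now gives an exact additive manager with

$$\log_2|\Gamma|\le s+48k^2\lambda\cdot k\lambda+k^4.\qquad∎$$

**Proof of Corollary 3.2 on history and order independence.**
Use the manager of Theorem 3.1. In a session ending at $x$, the number of notifications $+i$ minus the number of notifications $-i$ is $x_i$. The signed weights therefore sum to $\sum_ix_i\,g(i)$, however they are ordered or grouped. ∎

**Proof of Theorem 3.3 on fixed divisions.**
Let $V=\{1,\dots,n\}$. Choose sets $P_1,\dots,P_n\subseteq V$ of size $n/2$ independently and uniformly, and include the rules $P_l/q$. Add auxiliary claims $t_{i,j}\notin V$ for $0\le i,j\le n$, with axioms $t_{i,0}$ and rules

$$\frac{\{t_{i-1,j}\}}{t_{i,j}},\qquad\frac{\{t_{i-1,j-1},\,i\}}{t_{i,j}}\quad(1\le i,j\le n),\qquad\frac{\{t_{n,\,n/2+1}\}}{q}.$$

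Give every claim a fresh negation that occurs in no rule. The system has size $O(n^2)$. It derives $q$ from $B\subseteq V$ exactly when $|B|>n/2$ or $B$ is one of the $P_l$.

(a) At most $n$ sets $B\subseteq X$ have the form $P_l\cap X$. For every other $B$, the function $H\mapsto f(B\cup H)$ depends only on $|B|$, which has at most $n+1$ values.

(b) Fix an abelian group $\Gamma$ of order at most $2^{n/3}$ and weights $g:V\to\Gamma$. Call a set of size $n/2$ *rare* if at most $n$ sets of that size have its total weight. There are at most $n2^{n/3}$ rare sets.

If total weight determines $f$, then every $P_l$ is rare, because each set of the same size and weight derives $q$. Since $\binom n{n/2}\ge2^n/(n+1)$, the probability that all the $P_l$ are rare is at most $\bigl(n(n+1)2^{-2n/3}\bigr)^n$.

There are at most $r$ abelian groups of order $r$, up to isomorphism. So there are at most $2^{2n/3}\cdot2^{n^2/3}$ choices of $(\Gamma,g)$. The probability that any of them determines $f$ is at most

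$$2^{2n/3}\bigl(n(n+1)2^{-n/3}\bigr)^n,$$

which is less than $1$ for large $n$. Fix sets $P_l$ for which none does. If $f$ has an exact $s$-bit manager, Theorem 3.1 gives $n=O(s^4+s^3\log^2n)$. Hence $s=\Omega(n^{1/4})$. ∎

### A.4 Witness counts

**Proof of Theorem 5.2 on the optimal budget.**
By monotonicity of $C$, a set $B\subseteq V$ derives $q$ exactly when it meets every $q$-cut.

*(a), upper bound.* Take a cut matrix $A$ of rank $d$ and clear its denominators. Let $\alpha(x)$ list the products of $x$ with $d$ rows that span the row space. These are integer counters, and they determine $Ax$. The entry $(Ax)_D$ is positive exactly when $\operatorname{supp}x$ meets $D$. Thus $\alpha$ is a count abstraction. Each counter takes $O(M)$ values on states with at most $M$ witnesses.

*(a), lower bound.* Let $\alpha$ be a count abstraction, and put $\Lambda=\{x-y\mid\alpha(x)=\alpha(y)\}$. Suppose $\alpha(x)=\alpha(y)$, and let $z\in\mathbb Z^V$ satisfy $x+z\ge0$ and $y+z\ge0$. Applying the additions in $z$ and then its invalidations gives $\alpha(x+z)=\alpha(y+z)$. Hence, for all $x,y\in\mathbb N^V$,

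$$\alpha(x)=\alpha(y)\iff x-y\in\Lambda.$$

If $v,v'\in\Lambda$ and all coordinates of $x$ are large, then $\alpha(x)=\alpha(x+v)=\alpha(x+v+v')$. Since also $0\in\Lambda=-\Lambda$, the set $\Lambda$ is a subgroup of $\mathbb Z^V$. Let $E$ be its rational span, and let $r$ be the codimension of $E$.

Let $D$ be a $q$-cut. We claim that no $v\in E$ has $v_D\ge0$ and $v_D\ne0$. Otherwise, after multiplying by a positive integer, we may assume $v\in\Lambda$. Take $x$ equal to zero on $D$ and larger than $\|v\|_\infty$ elsewhere. Then $x+v\ge0$, the support of $x$ is $V\setminus D$, and the support of $x+v$ strictly contains it. By minimality of $D$, the second support derives $q$ and the first does not. This contradicts $\alpha(x)=\alpha(x+v)$.

Stiemke's lemma states that a subspace of $\mathbb Q^D$ with no nonzero nonnegative vector is orthogonal to a strictly positive rational vector. Apply it to the projection of $E$ on $D$, and extend that vector by zeros. Doing this for every cut gives a cut matrix whose rows lie in $E^\perp$. Hence $d\le r$.

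Choose $r$ atoms whose unit vectors are independent modulo $E$. There are $\binom{M+r}{r}\ge\binom{M+d}{d}$ states supported on these atoms with at most $M$ witnesses. No two of them differ by an element of $\Lambda$, so $\alpha$ separates them.

*(b).* We use two published results.

- If one can decide whether a finite lattice is the face lattice of a polytope with rational vertices, then one can decide whether an integer polynomial has a rational zero [20].
- A slack matrix of an $e$-dimensional polytope $P$, with $e\ge1$, lists the slack of each vertex (column) in each facet inequality (row). It has rank $e+1$, and the convex hull of its columns is affinely equivalent to $P$. Conversely, suppose that a nonnegative matrix has the same support, has rank $e+1$, and has the all-ones vector in its row space. Then it is a slack matrix of a polytope combinatorially equivalent to $P$ ([9]; see also [10, Section 2]).

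Given a finite lattice, first decide whether it is the face lattice of a real polytope $P$. This is possible because the theory of real closed fields is decidable. If it is not, answer no. Otherwise read the dimension $e$ and the vertex–facet incidences from the lattice. The cases with $e<1$ are trivial.

Let $V$ be the set of vertices. Add a claim $q$ and fresh negations, and put $Q=\{q,\neg q\}$. Include the rule $B/q$ for every $B\subseteq V$ that lies in no facet. The $q$-cuts are exactly the complements of the facets. The only $\neg q$-cut is empty and gives a zero row, which we omit. The cut matrices are thus the nonnegative rational matrices with the support of a slack matrix of $P$.

A complete flag of faces gives each such matrix a triangular submatrix of order $e+1$ with nonzero diagonal, so $d\ge e+1$. If $P$ has a rational realisation, a rational slack matrix of it shows that $d=e+1$.

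Conversely, suppose that a cut matrix has rank $e+1$. Every vertex misses some facet, so its columns are nonzero, and we may scale each to have sum $1$. The matrix remains rational, and its row space now contains the all-ones vector. By the second result above, the convex hull of its columns is a rational realisation of $P$.

Testing whether $d=e+1$ therefore decides rational realisability, and the first result completes the proof. ∎
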